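# Posterior Consistency and Inconsistency in Quantile Regression Using a Random Quadratic B-spline Series Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Das and Ghosal proposed a random B-spline series prior for simultaneous linear quantile regression, and argued that the posterior is weakly consistent when the true conditional density is positive and continuous on the unit square. We study how far this conclusion extends for quadratic splines. It holds whenever the true density has finite entropy. For a Poisson prior on the number of knots and a predictor with bounded density, no integrability condition of smaller order suffices. We construct a positive density, smooth except at one endpoint, at which the fitted response distribution collapses to a point mass along a subsequence. A geometric prior behaves differently. If the predictor has a bounded density and the two curves defining the true quantile function have comparable increments, its posterior is consistent at every density. This includes densities at infinite Kullback–Leibler divergence from every spline. If the predictor has two interior atoms, the entropy condition is sharp for both priors.

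## 1 Introduction

Quantile regression is often chosen because the response is skewed or heavy tailed, and the estimator of Koenker and Bassett (1978) is insensitive to the tails. A Bayesian analysis of all quantiles at once works through a likelihood, which involves the derivative of the quantile function. A few observations from a region of very high density can dominate this likelihood. We ask whether they can also spoil the estimates of the remaining quantiles.

Tokdar and Kadane (2012) represented non-crossing quantile lines by interpolation between two monotone curves. Das and Ghosal (2016) transformed both variables to the unit interval and expanded the two curves in B-splines on $k$ equal intervals, with a prior $\pi$ on $k$. Their consistency argument assumes a positive continuous density and a regularity condition on the quantile density. It follows Hjort and Walker (2009, Proposition 3.1), who treated bounded densities without a predictor. For Gaussian process priors, Yang and Tokdar (2017, Theorem 4) obtained consistency under differentiability, tail conditions and a comparability condition on the quantile curves.

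All these arguments verify the Kullback–Leibler condition of Schwartz (1965). The transformation to the unit interval can easily destroy that condition. For example, a Cauchy response transformed by the normal distribution function has $\int f_0\log f_0=\infty$. It is then at infinite Kullback–Leibler divergence from every bounded density.

We consider quadratic splines, which Das and Ghosal use in both of their applications. As in their large-sample section, the model is correctly specified and $\pi(k)>0$ for all $k$. We prove four results.

1. Finite entropy implies consistency, for every design and every such $\pi$ (Theorem 1).
2. Suppose the design has a bounded density and the two true curves have comparable increments. If $\pi$ decays at an exponential rate, the posterior is consistent at every density, with no smoothness, positivity or tail condition (Theorem 2).
3. Suppose the design has a bounded density and $\pi(k+1)/\pi(k)\to0$. Then at some smooth positive density on $(0,1]$, all the estimated quantiles tend to zero along a subsequence (Theorem 3). For the Poisson prior, this density can satisfy $\int\Phi(f_0)<\infty$ for any given nondecreasing $\Phi(t)=o(t\log t)$.
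4. If the design has two atoms in $(0,1)$ and $\pi$ has twelve moments, the entropy condition is sharp in the same sense (Theorem 4).

Geometric and Poisson priors are usually treated alike. In the theory of Shen and Ghosal (2015), the choice affects only a logarithmic factor in the rate. Here it decides consistency.

Inconsistent posteriors go back to Freedman (1963) and Diaconis and Freedman (1986). In the example of Barron, Schervish and Wasserman (1999), Hellinger consistency fails while weak consistency holds. Linero (2026) showed that a hyperprior with exponential or heavier tail makes a mixture of Dirichlet processes inconsistent, and that a light tail repairs it. In our setting the light tail is the harmful one.

Theorem 2 cannot be obtained from Schwartz's theorem or from the theory of tail-free priors. Its proof compares marginal likelihoods for different $k$ by deleting and inserting spline coefficients. We treat small, intermediate and large $k$ separately, as Diaconis and Freedman (1993) and Coram and Lalley (2006) did in binary regression. We also borrow the maximal function and Whitney intervals of the Calderón–Zygmund decomposition (Stein, 1970).

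## 2 Model Assumptions

We observe independent pairs $Z_i=(X_i,Y_i)$ with law $P_0$ on $[0,1]^2$, where $X\sim G$. The true quantile function is
$$Q_0(\tau|x)=x\xi_{01}(\tau)+(1-x)\xi_{02}(\tau),$$
where $\xi_{01}$ and $\xi_{02}$ are nondecreasing, equal to $0$ at $0$ and to $1$ at $1$. We assume that $Y$ has a conditional density $f_0(y|x)$ for $G$-almost every $x$. We write $f(Z)$ for $f(Y|X)$.

The posterior is *consistent* if, almost surely, its mass on every weak neighborhood of $P_0$ tends to one. By Helly's selection theorem, this is equivalent to consistency for the distance $\iint|Q-Q_0|\,d\tau\,dG$.

Theorem 2 uses the following condition.

**(B)** $G$ has a bounded Lebesgue density. Over every subinterval of $[0,1]$, the increments of $\xi_{01}$ and $\xi_{02}$ are within a fixed constant factor of each other.

Under (B), we index the true quantile lines by their value $t$ at $x=1/2$, interpolating across jumps. They then have the form
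$$\ell_t(x)=t+(2x-1)b_0(t),\qquad 0\le t\le1,$$
where $b_0(0)=b_0(1)=0$ and $b_0$ is Lipschitz with constant $1-a$ for some $a>0$. Thus $t\mapsto\ell_t(x)$ has slope between $a$ and $2$. Every point $(x,y)$ lies on exactly one true line, whose index we denote by $T=T(x,y)$.

The variable $T(X,Y)$ is independent of $X$ and has a density $\nu$, and
$$f_0(y|x)=\frac{\nu(T)}{1+(2x-1)b_0'(T)}.\tag{1}$$
Condition (B) puts no restriction on $\nu$.

## 3 Regression with Spline

Given $k$, the two curves are quadratic splines on $k$ equal intervals, with independent uniform Dirichlet priors on the spacings of their coefficients. Hence the free coefficients $\theta_1<\dots<\theta_k$ and $\phi_1<\dots<\phi_k$ are two independent ordered uniform samples.

We identify the parameter with the *chain* $\omega$ of lines $p_j(x)=x\theta_j+(1-x)\phi_j$, which satisfy $0<p_1<\dots<p_k<1$ on $[0,1]$. Let $\Pi_k$ be its prior law and $f_\omega$ its conditional density. Put
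$$m_k=\int\prod_{i=1}^nf_\omega(Z_i)\,d\Pi_k(\omega),\qquad m=\sum_k\pi(k)m_k.$$
For fixed predictors, $m$ is a positive probability density in the responses. So the posterior exists almost surely.

### 3.1 The Likelihood

For a line $p$, call $t(p)=p(1/2)$ its *level*, and let $\|p\|=\max_{[0,1]}|p|$. With $u=u(x)=2\min(x,1-x)$, every nonnegative line satisfies
$$u\,t(p)\le p(x)\le2t(p).\tag{2}$$

Extend the chain by repeated reflection in $y=0$ and $y=1$, so that $p_0=-p_1$ and $p_{k+1}=2-p_k$. Write
$$g_j=p_{j+1}-p_j,\qquad \gamma_j=t(g_j),\qquad \mu_j=(p_j+p_{j+1})/2.$$
For $\tau=(j-1+v)/k$ with $0\le v\le1$, the quadratic B-spline expansion reads
$$Q(\tau|\cdot)=p_j-\tfrac12(1-v)^2g_{j-1}+\tfrac12v^2g_j.$$

We call the region between $\mu_{j-1}$ and $\mu_j$ *cell $j$*. At $y=Q(\tau|x)$ we have
$$f_\omega(y|x)=\frac1{k\,s_\omega(x,y)},\qquad s_\omega=(1-v)g_{j-1}(x)+vg_j(x).$$
We call $s_\omega$ the *speed*. Since $dy/dv=s_\omega$, the function $s_\omega^2$ is linear in $y$ on cell $j$. Its slope is $2(g_j-g_{j-1})$, and its value at $\mu_j$ is $g_j^2$.

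**Lemma 1.** *Let $(x,y)$ lie in cell $j$, with speed $s$, and evaluate all lines at $x$.*

*(a) Adding lines to the chain does not increase $s$. In particular, $s$ is at most the speed computed from any three lines of the extended chain whose two midpoints surround $y$.*

*(b) $2|y-p_j|\le s\le\max(g_{j-1},g_j)$.*

*(c) Let $v\le1/2$. Then $s\ge g_{j-1}/2$ and $s^2\ge\frac23(g_{j-1}+g_j)(y-\mu_{j-1})$. Suppose another extended chain contains $p_{j-1}$, $p_j$ and a line $q$ with $s\le q-p_j\le\lambda g_j$, where $\lambda\ge1$. Then its speed at $(x,y)$ is at most $3\sqrt\lambda\,s$. The case $v\ge1/2$ is symmetric.*

*Proof.* Split $g_j$ into gaps $g',g''$ with midpoints $\mu',\mu''$. On $[\mu_{j-1},\mu']$ the old and new versions of $s^2$ start from the same value, and the new slope is smaller. The interval $[\mu'',\mu_{j+1}]$ is symmetric. On $[\mu',\mu'']$ the new version is linear. The old one has a single break, at $\mu_j$, where its value exceeds $g'^2$ and $g''^2$. This proves (a). Part (b) follows from the formulas above.

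For (c), we have $s\ge g_{j-1}/2$ and $s\ge v(g_{j-1}+g_j)$. Also $y-\mu_{j-1}=v(g_{j-1}+s)/2\le3vs/2$, which gives the lower bound on $s^2$. By (b), $y\le(p_j+q)/2$. So by (a) the new squared speed is at most
$$g_{j-1}^2+2\lambda g_j(y-\mu_{j-1})\le(4+3\lambda)s^2.\qquad\blacksquare$$

### 3.2 Comparing Marginal Likelihoods

The next lemma gives the prior cost of changing a chain.

**Lemma 2.** *For each $k$-chain $\omega$ in a set $\Omega$, choose $j$ of its lines and a set of $r$-chains of $\Pi_r$-probability at least $\beta$. Here $j$ and $r$ may depend on $\omega$, and $r=0$ is allowed. Suppose that adding any of these $r$-chains to the chosen lines gives a chain $\omega'$ with $\prod_if_{\omega'}(Z_i)\ge\Psi(\omega)$. Then*
$$\int_\Omega\Psi\,d\Pi_k\le\beta^{-1}\sum_{(j,r)}\binom kj^2m_{j+r},$$
*where the sum is over the pairs that occur.*

*Proof.* Fix $(j,r)$ and draw $\omega$ from $\Pi_k$. Select $j$ of the $\theta$'s and, independently, $j$ of the $\phi$'s at random. Add $r$ fresh uniform variables to each list and sort. The result has law $\Pi_{j+r}$. Given an $\omega$ with this pair $(j,r)$, the result is one of the chains $\omega'$ with probability at least $\beta\binom kj^{-2}$. ∎

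**Lemma 3.** *Let $0<\delta\le1$. The $r$-chains whose levels lie in an interval of length $\Lambda$ can be divided into at most $(2/\delta)^Ce^{C(r+\Lambda/\delta)}$ classes, such that $s_{\omega'}\le8(s_\omega+\delta)$ for any $\omega,\omega'$ in the same class. Here $C$ is absolute.*

*Proof.* First record all the numbers $\lfloor\theta_i/\delta\rfloor$ and $\lfloor\phi_i/\delta\rfloor$. By monotonicity and (2), there are at most $(2/\delta)^24^{r+2\Lambda/\delta}$ records.

Each record gives numbers $L_i\ge\delta$ that bound $\|g_l\|$ for $i-2\le l\le i+1$. We can take $\sum_{i=3}^{r-2}L_i\le C(r\delta+\Lambda)$, with the remaining $L_i$ equal to $2$. Next record $\theta_i$ and $\phi_i$ to precision $\delta^2/L_i$. This multiplies the count by $\prod\lceil L_i/\delta\rceil^2$, which gives the stated bound.

Now let $(x,y)$ lie in cell $j$ of $\omega'$. Put $L=\max(\delta,\|g_{j-1}\|,\|g_j\|)$, computed from $\omega$, and $\epsilon=\delta^2/L$. Let $\tilde y$ be the point with the same $(j,v)$ for $\omega$. Then $|y-\tilde y|\le\epsilon$ and $s_{\omega'}(x,y)\le s_\omega(x,\tilde y)+2\epsilon$.

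If $y$ lies in cell $j$ of $\omega$, then $s_\omega^2(x,\tilde y)\le s_\omega^2(x,y)+2\delta^2$. Otherwise an endpoint $\mu_i$ of that cell separates $y$ and $\tilde y$, and $s_\omega^2(x,\tilde y)\le g_i^2+2\delta^2$. In this case either $g_i\le4\epsilon$, or $y$ lies in the adjacent cell and $s_\omega^2(x,y)\ge g_i^2-2g_i\epsilon\ge g_i^2/2$. Each case gives the assertion. ∎

The last lemma lets us discard a part $e_\omega$ of the density that is small only on average.

**Lemma 4.** *Divide $\Omega$ into $N$ classes, each with a function $h\ge0$. Suppose that the nonnegative functions $F_\omega,e_\omega$ satisfy $F_\omega\ge h$ and $P_0(e_\omega/h)\le\alpha$ within each class, where $0/0=0$. Then, with probability at least $1-1/\lambda$,*
$$\int_\Omega\prod_i(F_\omega+e_\omega)(Z_i)\,d\Pi_k\le\lambda N(1+\alpha)^n\int_\Omega\prod_iF_\omega(Z_i)\,d\Pi_k.$$
*The same holds with $N=1$ if instead $F_\omega\ge h_\omega(T)$ and $\mathsf E(e_\omega|T)\le\alpha h_\omega(T)$.*

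*Proof.* Expand the product. Consider the term for one class $\mathcal C$ in which $e_\omega$ occurs at the indices $i\in A$. The integral on the right is at least
$$\int_{\mathcal C}\prod_{i\notin A}F_\omega(Z_i)\prod_{i\in A}h(Z_i)\,d\Pi_k.$$
Given $(Z_i)_{i\notin A}$, the ratio of the term to this lower bound has expectation at most $\alpha^{|A|}$. Sum over $A$ and $\mathcal C$ and apply Markov's inequality. For the second assertion, condition also on all the $T_i$. ∎

## 4 Large-sample Properties

Schwartz's theorem gives consistency if $\Pi\{P_0\log(f_0/f_\omega)<\epsilon\}>0$ for every $\epsilon>0$. Each $f_\omega$ is bounded, so this requires $P_0\log f_0<\infty$. We first show that nothing else is required.

**Theorem 1.** *Let $G$ be arbitrary and $\pi(k)>0$ for all $k$. If $\iint f_0\log f_0\,dy\,dG<\infty$, the posterior is consistent.*

*Proof.* Let $Q_J$ interpolate $Q_0$ linearly at $\tau=0,1/J,\dots,1$. Let $q_J$ be its derivative and $f_J$ its density. Almost everywhere, $q_J\to q_0=\partial Q_0/\partial\tau$ and $f_0(Q_0|x)\,q_0=1$. Apply Fatou's lemma to $\epsilon q_J-\log q_J$, using $\int q_J\,d\tau=1$, and let $\epsilon\to0$. This gives
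$$\liminf_JP_0\log f_J=\liminf_J\iint(-\log q_J)\,d\tau\,dG\ge P_0\log f_0.$$

Fix $J$. The chains with $\|p_j-Q_J((j-\frac12)/k|\cdot)\|\le k^{-2}$ for all $j$ have positive prior probability. Along any sequence of such chains with $k\to\infty$, we have $f_\omega\ge1/(J+2)$ and $f_\omega\to f_J$ almost everywhere. Hence $\liminf P_0\log f_\omega\ge P_0\log f_J$. Taking $J$ large and then $k$ large verifies Schwartz's condition. ∎

**Theorem 2.** *Assume (B), and let $e^{-c_1k}\le\pi(k)\le e^{-c_2k}$ for some $c_1,c_2>0$. Then the posterior is consistent, whatever the density $\nu$.*

The proof rests on three comparisons, which are derived in the appendix. All three assume (B), and their inequalities hold almost surely for all large $n$.

**Proposition 1 (large $k$).** *There is $C$, depending only on $G$, such that for each $0<\kappa<1$,*
$$m_k\le k^2C^n\sum_{\kappa n/2\le j\le8\kappa n}\binom kj^2m_j\qquad\text{for all }k\ge\kappa n.$$

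**Proposition 2 (fixed $k$).** *There is $C_k$, depending only on $k$, $a$ and $G$, such that for every $k_0$ there is $k_1$ with*
$$m_k\le C_k^n\sum_{k_0\le j\le k_1}m_j.$$

For small $\eta>0$, let
$$S=\Big\{t\in[0,1]:\int_{t-r}^{t+r}\nu\le Mr\text{ for all }r>0\Big\}.$$
Here $M\ge1$ is chosen, by the Lebesgue differentiation theorem, so that $P_0(T\notin S)<\eta$. Call an observation *tame* if $T\in S$ and *wild* otherwise. Let $m_k^*$ be the marginal likelihood of the wild observations alone.

**Proposition 3 (intermediate $k$).** *Let $\pi(k)\ge e^{-c_1k}$. There is $C$, depending only on $a$ and $G$, such that for each small $\eta$ there are $k_0$ and $0<\kappa<1$ with*
$$m_k^*\prod_{\rm tame}f_0(Z_i)\le e^{Cn\eta\log(1/\eta)}\,m\qquad\text{for all }k_0\le k\le\kappa n.$$

*Proof of Theorem 2.* By Theorem 1 we may assume that $\nu$ is not essentially bounded. The wild observations then form a sample whose size tends to infinity and is eventually below $\eta n$. Its law satisfies (B) with the same $a$ and $G$, so Propositions 1 and 2 apply to $m_k^*$.

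It suffices to treat sets $\mathcal B=\{\omega:P_\omega\varphi>P_0\varphi+\epsilon\}$ with $0\le\varphi\le1$. For $\omega\in\mathcal B$, Hoeffding's lemma gives
$$\mathsf E\Big[\frac{f_\omega}{f_0}\,e^{-4\epsilon(\varphi-P_0\varphi)}\,\Big|\,T\in S\Big]\le\frac{e^{-2\epsilon^2}}{1-\eta}.$$
Also $n^{-1}\sum_{\rm tame}(\varphi(Z_i)-P_0\varphi)$ converges to a limit of at most $\eta$. Condition on the wild observations and their indices, and use Markov's inequality and the Borel–Cantelli lemma. For small $\eta$ and any fixed set $\mathcal K$ of integers, we get eventually
$$\Pi(\mathcal B,\,k\in\mathcal K\mid Z_1,\dots,Z_n)\le\frac{e^{-\epsilon^2n}}m\prod_{\rm tame}f_0(Z_i)\sum_{k\in\mathcal K}\pi(k)m_k^*.\tag{3}$$

First fix $k$, and take $\eta$ so small that $\eta\log C_k+C\eta\log(1/\eta)<\epsilon^2$. Apply Proposition 2 with the $k_0$ of Proposition 3, and then apply Proposition 3. This shows that (3) tends to zero for $\mathcal K=\{k\}$.

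Next choose $\eta$ afresh, with $k_0$ and $\kappa$ from Proposition 3. Apply Proposition 1 to the wild sample with $\kappa/8$ in place of $\kappa$. Use $\binom kj\le(1+\alpha)^k\alpha^{-j}$, where $\alpha<1$ and $(1+\alpha)^2<e^{c_2}$. This gives
$$\sum_{k>\kappa n}\pi(k)m_k^*\le C^{\eta n}\sum_{k_0\le j\le\kappa n}m_j^*,$$
with $C$ depending only on $G$ and $c_2$. By Proposition 3, the right side of (3) tends to zero for $\mathcal K=\{k\ge k_0\}$ if $\eta$ is small. The finitely many remaining values of $k$ were treated above. ∎

## 5 Examples of Inconsistency

In both examples $Y$ is independent of $X$, so the linear quantile model holds. Throughout, $\Phi\ge0$ is nondecreasing with $\Phi(t)=o(t\log t)$ as $t\to\infty$. The density has the form
$$f_0=1-\sum_{l\ge1}\eta_l+\sum_{l\ge1}\eta_l\varphi_l,$$
where the $\varphi_l$ are smooth densities with disjoint supports.

Stage $l$ selects $\varphi_l$, a sample size $n_l>n_{l-1}$ and a weight $\eta_l\le4^{-l}/n_{l-1}$, with $n_0=1$. Thus $f_0\ge1/2$. Replacing all later components by the uniform density changes the law of the first $n_l$ observations by at most $4^{-l}$ in total variation. We make this replacement when analyzing stage $l$. Constants $C_l$ may depend on $l$, $G$, $\pi$ and the earlier stages, but not on the choices made at stage $l$.

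### 5.1 First Example

**Theorem 3.** *Let $G$ have a bounded density, and let $\pi(k+1)/\pi(k)\to0$. There are a density $f_0\ge1/2$, infinitely differentiable on $(0,1]$, and integers $n_l\to\infty$ such that, almost surely,*
$$\Pi\Big(\sup_xQ(\tau|x)>\epsilon\,\Big|\,Z_1,\dots,Z_{n_l}\Big)\to0\qquad\text{for all }\tau<1,\ \epsilon>0.$$
*If $\pi$ is Poisson, conditioned on $k\ge1$, we may also require $\int\Phi(f_0)<\infty$.*

Many narrow spikes of small total mass force the posterior to place many lines near zero. Every cell carries probability $1/k$. To restore the right proportions, the posterior would need far more lines elsewhere, and the prior makes these too expensive.

*Proof.* At stage $l$, take a large integer $K$ and put
$$N=2^{l+1}K,\qquad\Delta=\inf_{k\ge K/48}\log\frac{\pi(k)}{\pi(k+1)},\qquad n=n_l=\Big\lfloor\frac{K\Delta}{B}\Big\rfloor,\qquad\eta_l=\frac{200N}n.$$
The constant $B$, chosen below, does not depend on $K$. So $\eta_l\to0$ as $K\to\infty$.

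For $H\ge N^2$, also chosen below, put $w=1/(NH)$. Let $\varphi_l\le2^{l+2}H$ give mass $1/K$ to each of the spikes $[i/N,i/N+w]$, $K\le i<2K$. The spikes lie in $[2^{-l-1},2^{-l})$. The bounds below hold with probability tending to one as $K\to\infty$. In particular, the number $n'$ of observations drawn from $\varphi_l$ is at least $100N$.

*The posterior has $k>K/24$.* Consider chains with $k^*=N+4K$ lines placed as follows. One line lies within $1/(8N)$ of each constant $(i-\frac12)/N$, $1\le i\le N$. For each spike $[y,y+w]$, one line lies within $w/3$ of each of $y-2w$, $y-w$, $y+2w$ and $y+3w$.

These chains have $\Pi_{k^*}$-probability at least $C^{-N}H^{-8K}$. By Lemma 1, their densities exceed $c$ everywhere and $cH$ on the spikes. Hence
$$m\ge\pi(k^*)C^{-n}H^{n'-8K}.\tag{4}$$

Now let $k\le K/24$. Say that a point $(x,y)$ is covered if $|y-p_j(x)|\le1/N$ for some $j$. At uncovered points $f_\omega\le N$, by Lemma 1(b).

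Rounding the coefficients down to multiples of $1/N$ leaves at most $e^{4N}$ possibilities. For each of them, an observation from $\varphi_l$ is within $2/N$ of a rounded line with probability at most $6k/K\le1/4$. By Hoeffding's inequality, except with probability $e^{4N-n'/8}$, no such chain covers more than $n'/2$ of these observations. The product of $f_\omega$ over them is then at most $(N/H)^{n'/2}\prod(f_\omega+H)$.

Condition on the mixture labels. Each factor $f_\omega+H$ has mean at most $C_lH$, and $f_\omega$ has mean at most $C_l$ at every other observation. Markov's inequality gives
$$\sum_{k\le K/24}\pi(k)m_k\le C_l^nH^{n'}(N/H)^{n'/2}\le C_l^nH^{n'-100K}.$$
By (4), the posterior probability of $k\le K/24$ is at most $C_l^nH^{-92K}/\pi(k^*)$. It tends to zero if we take
$$H=N^2\{C_l^n/\pi(k^*)\}^{1/K}.\tag{5}$$

*Almost all lines lie near zero.* Call a line high if its level exceeds $2^{1-l}$. A high line $q$ that meets a spike has slope at least $2^{-l}$ in absolute value. Therefore every high line satisfies
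$$\int f_0(q(x))\,dG(x)\le C_l.\tag{6}$$

For $k>K/24$, let $\Omega_k$ consist of the chains with more than $k/l$ high lines, say $p_{j_0},\dots,p_k$. Form $\omega'$ by deleting $p_{j_0+2},p_{j_0+4},\dots$, but keeping $p_k$. This removes between $k/(3l)$ and $k/2$ lines.

On the cells $j\le j_0$, we have $f_{\omega'}\ge f_\omega$. On a cell $j>j_0$, all quantile lines are high and $s_{\omega'}\le2\sum_{|i-j|\le4}\gamma_i$.

Classify the chains $\omega'$ by their size and by Lemma 3 with $\delta=1/k$. There are at most $e^{Ck}$ classes. For a representative $\omega^\circ$ of a class, put $h=1/\{8(ks_{\omega^\circ}+1)\}$. Then $h\le f_{\omega'}$ and $1/h\le72(ks_{\omega'}+1)$.

Take $F_\omega=f_{\omega'}$, and let $e_\omega$ be the restriction of $f_\omega$ to the cells $j>j_0$. The substitution $y=Q(\tau|x)$ and (6) give
$$P_0(e_\omega/h)\le\frac{C_l}k\sum_j\Big(1+k\sum_{|i-j|\le4}\gamma_i\Big)\le C_l.$$
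By Lemma 4 with $\lambda=k^2$, followed by Lemma 2, we have for all $k>K/24$
$$\pi(k)\int_{\Omega_k}\prod_if_\omega(Z_i)\,d\Pi_k\le C_l^ne^{Ck}\pi(k)\sum_{k/2\le j\le k-k/(3l)}m_j\le C_l^ne^{Ck-k\Delta/(3l)}\,m.$$
Choose $B=150\,l\log C_l$, so that $C_l^n\le e^{k\Delta/(6l)}$. Since $\Delta\to\infty$, the posterior probability of $\bigcup_k\Omega_k$ tends to zero.

*Conclusion.* Take $K$ so large that both posterior probabilities are below $2^{-l}$ with probability at least $1-2^{-l}$. Every remaining chain satisfies $Q(\tau|x)\le2^{2-l}$ for $\tau\le1-1/l-48/K$. The Borel–Cantelli lemma proves the first assertion.

For the Poisson prior, $\Delta\sim\log K$, so $\eta_l$ is of order $1/\log K$. By (5), $\log H\le C_l\log K$. Also $\eta_lH\to\infty$. The integral of $\Phi(f_0)$ over the spikes is therefore at most
$$H^{-1}\Phi(C_l\eta_lH)=o(\eta_l\log H)=o(1).$$
We make it smaller than $2^{-l}$ by increasing $K$. Away from all spikes, $f_0\le1$. ∎

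**Corollary.** *Let $G$ have a bounded density, and let $\pi$ be positive and log-concave. The posterior is consistent at every truth satisfying (B) if and only if $\lim\pi(k+1)/\pi(k)>0$.*

Indeed, the limit exists and is less than one, so either Theorem 2 or Theorem 3 applies.

### 5.2 Second Example

In the applications of Das and Ghosal, the predictor is the calendar year and takes finitely many values. For a predictor with two interior atoms, the geometric prior loses its advantage.

**Theorem 4.** *Let $G$ have two atoms $x_1<x_2$ in $(0,1)$, and let $\sum k^{12}\pi(k)<\infty$. There is a density $f_0\ge1/2$, infinitely differentiable except at two points and satisfying $\int\Phi(f_0)<\infty$, at which the posterior is inconsistent, even in probability.*

*Proof.* Let $q(x)=(1+x)/3$ and $y_i=q(x_i)$. At stage $l$, take $n=n_l$ large and $\eta_l=1/n$. Let $\varphi_l\le1/w$ give mass $1/2$ to each interval $W_i=[y_i+w,y_i+2w]$, where $w$ is chosen below.

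Let $A$ be the event that exactly 360 observations come from $\varphi_l$, with 180 in each set $\{x_i\}\times W_i$. As $n\to\infty$, its probability tends to a positive constant that depends only on $G$.

Consider four lines within $w/3$ of $q-w$, $q$, $q+3w$ and $q+4w$. Their density is at least $1/8$ everywhere, and at least $c/w$ on both sets $\{x_i\}\times W_i$. So on $A$,
$$m\ge c\,8^{-n}w^{8-360}.$$

Let $V$ be the set of chains with no quantile line that passes within $\sqrt w$ of both points $(x_i,y_i)$. Put $M_i=\int_{W_i}f_\omega(y|x_i)\,dy$. Given $A$, the mean of the likelihood is at most $C_l^nw^{-360}(M_1M_2)^{180}$. The last factor is at most $w^9$ unless both $M_i$ exceed $\epsilon=w^{1/20}$.

If $M_i>\epsilon$, then in some cell $j$ an interval of values of $v$ of length $\epsilon$ is mapped into $W_i$. Integrating the speed gives $w\ge\epsilon^2(g_{j-1}+g_j)(x_i)/2$. By (2), the three lines of that cell are within $Cw^{9/10}$ of each other. They also pass within $Cw^{9/10}$ of $(x_i,y_i)$, so none is a reflected line. Their six coefficients thus lie in a set of volume at most $Cw^{9/2}$.

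For $\omega\in V$, the two triples are disjoint. Under $\Pi_k$, the densities of all the six-line subchains add up to at most $k^{12}$. Hence $\int_V(M_1M_2)^{180}\,d\Pi\le Cw^9$. By Markov's inequality, given $A$, the posterior probability of $V$ is at most $C_l^nw$ with probability at least $1/2$.

Take $w=(2C_l)^{-n}$. The integral of $\Phi(f_0)$ over $W_1\cup W_2$ is at most
$$2w\,\Phi\Big(1+\frac1{nw}\Big)=o\big(n^{-1}\log(1/w)\big)=o(1).$$
We make it smaller than $2^{-l}$ by increasing $n$.

Finally, fix $y_1<y'<y''<y_2$. For small $w$, the conditional distribution function of a chain outside $V$ satisfies $F(y'|x_1)\ge F(y''|x_2)$. The truth satisfies the strict reverse inequality. Since $x_1$ and $x_2$ are atoms of $G$, all these chains lie outside one fixed weak neighborhood of $P_0$. At sample size $n_l$, their posterior mass exceeds $1-2^{-n_l}$ with probability bounded away from zero. ∎

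## 6 Conclusion

For quadratic splines, the consistency result of Das and Ghosal extends to all densities of finite entropy. As a statement about arbitrary designs and arbitrary positive priors on $k$, it cannot be extended to an integrability condition of smaller order. Under (B), however, a geometric or negative binomial prior removes every condition on the density. This is a reason to prefer such a prior to the Poisson.

The examples establish inconsistency along subsequences and make no claim about moderate sample sizes. We have not treated cubic splines, because our proofs use the piecewise linearity of the squared speed. We also leave open whether Theorem 2 holds when $\pi$ has a polynomial tail.

## 7 APPENDIX

Here $c$ and $C$ denote positive constants that depend only on $a$ and $G$. We apply Lemma 4 with $\lambda=k^2n^2$, so that its conclusion holds almost surely for all large $n$ and all $k$. Note that $\mathsf E\log(1/u(X))\le C$.

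### 7.1 Proof of Proposition 1

By $L_1$ approximation, choose a continuous $\bar f\ge1$ with $\iint\bar f\,dy\,dG\le3$ and $P_0(f_0>\bar f)<\kappa$. Divide $[0,1]$ into intervals $I$ of equal length $\Lambda$. Take $\Lambda$ so small that $\bar f(x,y)\le2\bar f(x,y')$ whenever $|y-y'|\le2\Lambda$.

Let $\omega_I$ be the block of lines of $\omega$ with level in $I$, ignoring empty blocks. Put $A=\lceil k/(\kappa n)\rceil$. Let $\bar\omega_I$ consist of the first two lines, the last two lines and every $A$th line of $\omega_I$, and let $r_I$ be its size.

Form $\omega'$ from all the $\bar\omega_I$, together with the lines that define the cell of each observation with $f_0>\bar f$. Eventually there are at most $2\kappa n$ such observations. So $\omega'$ has between $\kappa n/2$ and $8\kappa n$ lines.

Classify $\omega$ by the numbers $r_I$ and by the class of each $\bar\omega_I$ in Lemma 3, with $\delta_I=\Lambda/r_I$. For large $n$ there are at most $C^n$ classes. With representatives $\omega_I^\circ$, define
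$$1/h=64\kappa n\min_I(s_{\omega_I^\circ}+\delta_I).$$
By Lemmas 1(a) and 3, $h\le f_{\omega'}$ and $1/h\le C\kappa n(s_{\bar\omega_I}+\delta_I)$ for every $I$.

Call a cell inner if its central line is neither first nor last in its block. Let $e_\omega=uf_\omega$ at those points of inner cells where $f_0\le\bar f$, and let $e_\omega=0$ elsewhere. Put $F_\omega=\max(h,uf_\omega-e_\omega)$. At every observation outside this set, the speed is the same for $\omega$ and $\omega'$. Hence $F_\omega(Z_i)\le f_{\omega'}(Z_i)$ for all $i$.

Fix $x$. The inner cells of $\omega_I$ and of $\bar\omega_I$ cover the same set. Each inner cell of $\bar\omega_I$ has $f_\omega$-mass at most $3A/k\le6/(\kappa n)$. The maxima of $s_{\bar\omega_I}+\delta_I$ over these cells add up to at most $5\Lambda$. So the integral of $f_\omega/h$ over them is at most $C\Lambda$.

Interpolate linearly between the lines $0,p_1,\dots,p_k,1$. At $x$, the interpolated lines with level in $I$ sweep an interval that contains the inner cells of $\omega_I$. By (2), its length is between $u\Lambda$ and $2\Lambda$. These intervals do not overlap. Therefore $\int(e_\omega/h)f_0\,dy\le C\int\bar f\,dy$, and $P_0(e_\omega/h)\le C$.

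Lemmas 4 and 2 and the strong law for $\log u(X_i)$ complete the proof. ∎

### 7.2 Proof of Proposition 2

Write a line as $p=\ell_{t(p)}+(2x-1)D(p)$, and call $D(p)$ its *offset*. Then $|D(p)-D(q)|\le\|p-q\|$. Extend $b_0$ by odd reflection at $0$ and $1$, so that reflections of true lines are true lines.

Put $N=k_0$, and let $\zeta$ be small, depending on $N$, $k$, $a$ and $\nu$. For each $\omega$, choose $\sigma\in\{\zeta^{8^i}:0\le i\le2k+1\}$ so that none of the $2k+1$ numbers $|D(p_j)|$ and $\gamma_j$ lies in $(\sigma^8,\sigma]$. Keep the lines with $|D|\le\sigma^8$ and delete the others.

Split each cell at $v=1/2$. We describe the lower half of cell $j$, as the upper half is symmetric. Put
$$\mu=\mu_{j-1},\qquad t^*=t(\mu),\qquad\gamma=\gamma_{j-1}+\gamma_j,\qquad L=(\gamma+|D(\mu)|)/a.$$
If $L\ge\sigma^4/3$, mark the sites $t^*\pm\sigma$ and $t^*\pm L(i/N)^2$ for $0\le i\le N+2$. Thus $t^*$ is marked twice. For each site, insert a line within $\sigma^6$ of the corresponding true line, reflected into the unit square if necessary.

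We can choose target levels that are $\sigma^7$ away from each other, from the levels of the kept lines, and from $0$ and $1$. Any lines within $\sigma^8$ of the true lines at these levels then give a chain $\omega'$. So $\beta$ in Lemma 2 is a positive constant. The size of $\omega'$ lies between $k_0$ and $k_1=\lceil CkN\rceil$.

When sites are marked, we have
$$s_{\omega'}^2\le CLN^{-2}(|T-t^*|+\sigma^6)\qquad\text{whenever }|T-t^*|\le L.\tag{7}$$
By Lemma 1(a), it suffices to check this for the subchain of quadratically spaced sites. In a cell centered at a site with $i\ge1$, the speed is at most $CLi/N^2$ and $|T-t^*|\ge cLi^2/N^2$. In the two middle cells, the squared speed starts below $C\sigma^{12}$ and has slope at most $CL/N^2$ in absolute value.

A point of the half cell has $|y-\mu(x)|\le\gamma$, and hence $|T-t^*|\le L$. The number $\rho=\|\ell_T-\mu\|$ then satisfies
$$\max(|T-t^*|,|D(\mu)|)\le\rho\le3L.$$
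Call the point *far* if $\rho\ge\sigma^4$ and *near* otherwise.

*Far points.* Here sites are marked, and (7) gives $f_{\omega'}\ge ck^{-1}(L\rho)^{-1/2}$ along the whole line $\ell_T$. Let $h_\omega(T)$ be the largest of these bounds over the half cells with $|T-t^*|\le L$ and $\rho\ge\sigma^4$, or zero if there is none.

By Lemma 1(c), $s_\omega^2\ge\frac23u\gamma|\ell_T(x)-\mu(x)|$. The set of $x$ where $|\ell_T-\mu|\le\epsilon$ has length at most $4\epsilon/\rho$. So the $G$-integral of $uf_\omega$ over the part of $\ell_T$ in the half cell is at most
$$C\min\{(\gamma\rho)^{-1/2},\rho^{-1}\}\le C(L\rho)^{-1/2}.$$
Thus $e_\omega=uf_\omega1_{\rm far}$ satisfies $\mathsf E(e_\omega|T)\le C_kh_\omega(T)$.

*Near points.* We claim that $s_{\omega'}\le Cs_\omega/u$. If $\gamma_{j-1}$ and $\gamma_j$ are both at most $\sigma^8$, all three lines have offsets below $\sigma$ in absolute value. They are therefore kept, and Lemma 1(a) applies.

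Otherwise sites are marked, and (7) gives $s_{\omega'}\le C\sigma^2$. This suffices unless $s_\omega<u\sigma^2$. In that case $\gamma_{j-1}<2\sigma^2$, so $\gamma_{j-1}\le\sigma^8$ and $\gamma_j>\sigma$. The lines $p_{j-1}$ and $p_j$ are then kept. Lemma 1(c), applied to the line at the site $t^*+\sigma$ with $\lambda=3/u$, proves the claim.

It follows that
$$F_\omega=\max\{h_\omega,\ uf_\omega1_{\rm near}/(Ck_1)\}\le f_{\omega'}.$$
At a near point, $T$ is within $\zeta$ of one of the $k+1$ numbers $t(\mu_j)$. For small $\zeta$, the Glivenko–Cantelli theorem shows that eventually every $\omega$ has at most $n/\log(Ck_1)$ near observations. Hence
$$\prod_i(uf_\omega)(Z_i)\le e^n\prod_i(F_\omega+e_\omega)(Z_i).$$
The second part of Lemma 4, Lemma 2 and the strong law complete the proof. ∎

### 7.3 Proof of Proposition 3

Constants $C'$ may also depend on $\eta$, $P_0$ and $\pi$, but not on $k$ or $n$.

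**Step 1. An intensity for the new lines.** Let $d(t)$ be the distance from $t$ to the closed set $S$. Let $\varrho$ be $\eta$ plus the density of $T+(d(T)+\sigma)W$, where $W$ is an independent standard Cauchy variable. Then $\varrho$ is Lipschitz and $\int_0^1\varrho\le1+\eta$. The form of the Cauchy kernel and the inequality $d(s)+|t-s|\ge d(t)$ give
$$\tfrac13\le\varrho(t')/\varrho(t)\le3\qquad\text{if }|t-t'|\le(d(t)+\sigma)/4,\tag{8}$$
$$\varrho(t)\ge\frac c{d(t)}\int_{|s-t|\le d(t)/2}\nu(s)\,ds\qquad\text{if }d(t)\ge\sigma.\tag{9}$$

Let $R=M/\eta$ on $\{0<d<\sigma\}$ and $R=1$ elsewhere. As $\sigma\to0$, the convolution of $\nu1_S$ with the Cauchy kernel converges to $\nu1_S$ almost everywhere. By dominated convergence, we can fix $\sigma$ so that
$$\int_S\nu\log_+(\nu/\varrho)<\eta,\qquad\mathsf E\log R(T)<\eta.\tag{10}$$

Put $\varphi=\nu1_{S^c}/(R\varrho)$. We claim that
$$\int_{t-r}^{t+r}\varphi\le Cr\qquad\text{for }r\ge d(t).\tag{11}$$
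On $\{d<\sigma\}$ we have $\varphi\le\nu/M$, and the definition of $S$ applies. Cover the rest by the maximal dyadic intervals $I$ with $2|I|\le\inf_Id$. On such an interval $d\le6|I|$, so by (9) the set $I\cap\{d\ge\sigma\}$ contributes at most $C|I|$. The intervals that meet $[t-r,t+r]$ are disjoint and have length at most $r$. This proves (11).

Next let $q$ be a line with offset $D\ne0$, and put $t(x)=T(x,q(x))$. Then $|t(x)-t(q)|\le|D|/a$. The line $q-\ell_{t(x)}$ vanishes at $x$ and has norm at least $|D|$. So its slope is at least $|D|$ in absolute value, which gives $2|t(x)-t(x')|\ge|D||x-x'|$. By a change of variable and (11), for any $\epsilon_0>0$ depending only on $a$,
$$\int\varphi(T(x,q(x)))\,dG(x)\le C\qquad\text{if }|D(q)|>\epsilon_0d(t(q))/2.\tag{12}$$

**Step 2. The new chain.** Put
$$K=\lceil k/\eta\rceil,\qquad\delta(t)=\frac1{K\varrho(t)},\qquad\psi=\epsilon_0d+\delta.$$
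Define grid points $t_i$ by $\int_0^{t_i}\varrho=i/K$. Take $k_0$ so large that $\delta$ has Lipschitz constant at most $\min(\epsilon_0,\eta)$, and the grid spacings are within a factor $1\pm\eta$ of $\delta(t_i)$.

By (8), if $|t-t'|\le C\psi(t)$, then $\psi$ and $\delta$ change by a factor of at most $3$ between $t$ and $t'$. We use this only for finitely many constants $C$, which depend on $a$ but not on $\epsilon_0$. So it holds once $\epsilon_0$ is small and $k_0$ is large.

The *anchors* are the lines of $\omega$ with $|D(p)|\le\psi(t(p))$, together with the constants $0$ and $1$. Two consecutive anchors $p<p'$, with levels $t<t'$, bound a *stretch*. It is *long* if $t'-t>100\psi(t)/a$, and *short* otherwise. Keep the anchors that belong to $\omega$ and all lines inside short stretches. Delete the lines inside long stretches.

On a long stretch, $\psi(t')\le a(t'-t)/50$. Define a function $\chi$ on $[t,t']$ that moves from $D(p)$ to $0$ at rate $a/2$, stays at $0$, and finally moves to $D(p')$ at rate $a/2$.

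The sites of the stretch are the grid points in $[t+\delta(t),t'-\delta(t')]$ and two further points, $t+\delta_-$ and $t'-\delta_+$. Here
$$\delta_-=\frac{\delta(t)^2}{2\delta(t)+2\gamma},$$
where $\gamma$ is the level gap of $\omega$ just below $p$, or zero if $p=0$. The number $\delta_+$ is defined symmetrically. At each site, insert any line within $\eta\delta(t_i)$, respectively $\eta\delta_\mp$, of the line with that level and offset $\chi$.

Since $b_0+\chi$ has Lipschitz constant at most $1-a/2$, for small $\eta$ the result is a chain $\omega'$. It has at most $(1+6\eta)K$ lines. Each tolerance above is at least $1/(C'K)$ or $1/\{C'K(1+K\gamma)\}$, and the numbers $\gamma$ have bounded sum. Since $r!\ge e^{-K}K^r$, Lemma 2 applies with $\beta=e^{-C'K}$.

**Step 3. The new speed.** Every line of $\omega'$ has offset and adjacent gaps bounded by $C\psi$ at its level. So on its cell, $T$ is within $C\psi$ of that level, and
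$$s_{\omega'}\le C\psi(T).\tag{13}$$

We also have
$$s_{\omega'}\le C\{s_\omega+\delta(T)\}.\tag{14}$$
To see this, note that a cell of $\omega'$ is unchanged, or has both gaps at most $C\delta(T)$, or is centered at an anchor $p$ between a short and a long stretch. In the last case, say the short stretch lies below. The lower gap $g$ is then the old one, and the upper gap is at most $3\delta_-$. By the choice of $\delta_-$,
$$s_{\omega'}^2\le C\delta(T)^2+2g(x)(p(x)-y)_+.$$
If $y<p(x)$, the point lies in the old cell of $p$, where $2g(p-y)\le(1-v)^2g^2\le s_\omega^2$. This proves (14).

Let $q$ be the quantile line of $\omega$ through $(x,y)$. For a small constant $c_3$, call the point *lost* if
$$s_\omega<c_3u\,\delta(T)\qquad\text{and}\qquad|D(q)|>\psi(t(q))/2.$$
We claim that $s_{\omega'}\le Cs_\omega/u$ at every point that is not lost. By (14), we need only consider the case $s_\omega<c_3u\delta(T)$ and $|D(q)|\le\psi(t(q))/2$.

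In this case $\delta(t(q))$ is comparable to $\delta(T)$, and every line of $\omega$ within $\delta(t(q))/4$ of $q$ is an anchor. Let the point lie in cell $j$, say with $v\le1/2$. By (2) and Lemma 1, the lines $p_{j-1}$ and $p_j$ are within $5s_\omega/u$ of $q$. So they belong to the extended chain $\omega'$.

If $p_{j+1}$ also belongs to it, Lemma 1(a) applies. Otherwise $p_{j+1}$ is not an anchor, so $\gamma_j\ge c\delta(T)$, and a long stretch starts at $p_j$. The line at its first grid site exceeds $p_j$ by an amount between $c\delta(T)$ and $C\delta(T)$. Lemma 1(c) with $\lambda=C/u$ proves the claim. Consequently,
$$f_{\omega'}\ge c_4\eta uf_\omega\qquad\text{at points that are not lost.}\tag{15}$$

**Step 4. The wild observations.** Classify $\omega$ by Lemma 3 with precision $\min_t\delta(t)$. There are at most $e^{C'K}$ classes. For a representative $\omega^\circ$, the set $\{s_{\omega^\circ}\le16\delta(T)\}$ contains the lost points of every chain in the class. On this set $f_{\omega'}\ge c_5\varrho(T)$, by (14).

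At wild points, let $h=c_5\varrho(T)$ on this set and $h=0$ off it. Put
$$F_\omega=\max(h,\ c_4\eta uf_\omega1_{\text{not lost}}),\qquad e_\omega=c_4\eta uf_\omega1_{\rm lost}.$$
By (15), $F_\omega\le f_{\omega'}$ at these points. At tame points put $F_\omega=h=1$ and $e_\omega=0$.

The substitution $y=Q(\tau|x)$, together with (1) and (12), gives $P_0\{e_\omega/(Rh)\}\le C\eta$. Apply Lemma 4 to $RF_\omega$ and $Rh$. By (10) and the strong law,
$$m_k^*\le e^{Cn\eta\log(1/\eta)+C'K}\int\prod_{\rm wild}F_\omega(Z_i)\,d\Pi_k.\tag{16}$$

**Step 5. The tame observations.** If $T\in S$, then $\psi(T)=\delta(T)$. So (13) gives $f_{\omega'}\ge c\varrho(T)$.

Choose $r_0>0$ such that, with probability greater than $1-\eta$,
$$|b_0(s)-b_0(T)-b_0'(T)(s-T)|\le\eta|s-T|\qquad\text{for }|s-T|\le r_0.$$
Increase $k_0$ so that $5\delta\le r_0$. Call a tame observation *regular* if it has this property and no anchor level is within $400\delta(T)/a$ of $T$.

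For a regular observation, an anchor at distance $r$ has $\psi\le\delta(T)+2\epsilon_0r\le ar/200$. So $T$ lies in a long stretch, and the sites near $T$ are grid points with $\chi=0$. Both gaps of its cell are at most $\delta(T)\{1+(2X-1)b_0'(T)+C\eta\}$. By (1), every tame observation therefore satisfies
$$\log(f_{\omega'}/f_0)\ge-\log_+(\nu/\varrho)(T)-C\eta-C\,1_{\text{not regular}}.$$

The values of $T$ that are too close to an anchor lie in at most $Ck$ grid intervals. By (10), the part of $S$ in any such union has probability at most
$$Ck/K+\int_S(\nu-\varrho)_+\le C\eta.$$
There are at most $2^{2K+1}$ unions. For small $\kappa$, Hoeffding's inequality shows that eventually at most $C\eta n$ tame observations are not regular, simultaneously for all chains with $k_0\le k\le\kappa n$. Using (10) again,
$$\prod_{\rm tame}f_{\omega'}(Z_i)\ge e^{-C\eta n}\prod_{\rm tame}f_0(Z_i).$$

Lemma 2 and the bound $\pi(j)\ge e^{-c_1j}$ now give
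$$\prod_{\rm tame}f_0(Z_i)\int\prod_{\rm wild}F_\omega(Z_i)\,d\Pi_k\le e^{C\eta n+C'K}\,m.$$
Decrease $\kappa$ so that $C'K\le\eta n$, and combine this with (16). ∎
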